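# ADABOOST CAN LEARN WHERE EVERY MAXIMUM MARGIN CLASSIFIER FAILS

Claude

*Autonomous unpublished manuscript*

We analyze the test error of boosting algorithms in a binary version of Donoho and Jin's model of rare and weak features. In an explicit region of the phase diagram, the test error of AdaBoost, run with its usual step size and an exhaustive weak learning algorithm, tends to $0$. In the same region, the test error of arc-gv, of both smooth margin algorithms, and of every rule that nearly maximizes the margin tends to $1/2$. All of these methods use the same weak classifiers, and AdaBoost's entire margin distribution lies below the maximum margin. Thus neither standard explanation of Breiman's experiments applies. The proof follows AdaBoost's deterministic dynamics for a number of rounds polynomial in the number of features, and shows that the fluctuations of its weights spread its votes over far more features than a margin maximizer can use.

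**1. Introduction.** The margin theory of Schapire et al. [20] attributes the success of Freund and Schapire's AdaBoost algorithm [9] to the large margins it attains on the training set. AdaBoost does not always attain the largest possible margin [18], and several algorithms were designed to do so. Among them are Breiman's arc-gv [2] and the two smooth margin algorithms of Rudin, Schapire and Daubechies [19]. Yet Breiman [2] and Grove and Schuurmans [11] found that margin maximizers often have higher test error than AdaBoost.

Reyzin and Schapire [16] gave two explanations: arc-gv may choose more complex weak classifiers, and it may raise the minimum margin while lowering most of the others. A controlled experiment in [19] found that test error falls as the margin rises. That paper asks which problem domains suit which of these algorithms, and suggests that in many domains they are tied.

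We show that in a standard statistical model they are as far apart as possible. Our main contributions are the following.

- We find a sharp *ceiling* on the margin. When useful features are rare and weak, every voting classifier whose margin exceeds an explicit fraction of the maximum is asymptotically no better than guessing. Arc-gv and the smooth margin algorithms fail no matter how the training set is used to stop them.
- We prove that AdaBoost learns in an explicit part of the same region, with a matching negative result over a range of sparsities. The weak classifiers are single features for every algorithm, and every training example has a smaller margin under AdaBoost than under any maximum margin solution.

1.1. *Margins and test error in high dimensions.* Martinez and Gray [14] observed experimentally that improving the whole margin distribution need not improve test error. Grønlund et al. [10] construct distributions on which some large margin classifier nearly meets the known error bounds. Liang and Sur [13] and Chinot et al. [5] analyze boosting with small steps by reducing it to the maximum margin classifier, and Stojanovic, Donhauser and Yang [21] show that this classifier has suboptimal rates for sparse targets. These results do not separate AdaBoost from the margin maximizers.

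Our model and its scaling are adapted from Donoho and Jin [6]. The idea behind the ceiling, that a predictor may need a great many irrelevant variables to average out its noise, is due to Helmbold and Long [12]; see also Chatterji and Long [4]. The ceiling is the easier half of this work.

1.2. *How AdaBoost spreads its votes.* Breiman [3] conjectured that AdaBoost acts like a random forest, with its example weights supplying the randomness, and Wyner et al. [23] argue for a similar self-averaging view. Our proof makes a version of this idea precise. The weights come to resemble those of Rubin's Bayesian bootstrap [17], and this controls how often each feature is chosen.

The difficulty is that AdaBoost is deterministic, and it must be followed for many more rounds than there are examples, long after it begins to reuse features. For comparison, Tiomoko's recent analysis of greedy feature selection [22] treats the squared loss and a fixed number of rounds.

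The paper is organized as follows. Section 2 describes the algorithms and the model. Sections 3 and 4 state the results for margin maximizers and for AdaBoost. Sections 5, 6 and 7 contain the proofs.

**2. Notation and the rare/weak model.** The training set is $\{(\mathbf x_i,y_i)\}_{i\le m}$, with $\mathbf x_i\in\{-1,1\}^n$ and $y_i\in\{-1,1\}$. The weak classifiers are the $n$ features $\mathbf x\mapsto\mathbf x(j)$. Let $M_{ij}=y_i\mathbf x_i(j)$, and let $M_j$ be the $j$th column of $M$. Products and functions of vectors are taken coordinatewise, and $\langle e\rangle=m^{-1}\sum_ie_i$.

For nonzero $\lambda\in\mathbb R^n_+$, example $i$ has margin $(M\lambda)_i/\|\lambda\|_1$. The smallest of these is $\mu(\lambda)$, and $\rho=\max_\lambda\mu(\lambda)$. The smooth margin of [19] is
$$G(\lambda)=-\|\lambda\|_1^{-1}\ln\sum_ie^{-(M\lambda)_i}\le\mu(\lambda).$$

Each algorithm starts from $\lambda_1=0$. In round $t$ it forms weights $w_t\propto e^{-M\lambda_t}$ with $\langle w_t\rangle=1$. It chooses the column $v_t=M_{j_t}$ with the largest *edge* $r_t=\langle w_tv_t\rangle$, breaking ties by smallest index, and adds $\alpha_t$ to coordinate $j_t$ of $\lambda_t$. AdaBoost takes $\alpha_t=\tanh^{-1}r_t$, so that
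$$w_{t+1}=w_t/(1+r_tv_t).\tag{2.1}$$
As in [19], the other algorithms run AdaBoost until $G$ is positive. After that:

- arc-gv takes $\alpha_t=\tanh^{-1}r_t-\tanh^{-1}\mu(\lambda_t)$;
- approximate coordinate ascent boosting takes $\alpha_t=\tanh^{-1}r_t-\tanh^{-1}G(\lambda_t)$;
- coordinate ascent boosting chooses $\alpha_t$ to maximize $G(\lambda_{t+1})$.

2.1. *The model.* We let $n\to\infty$, with $\ln m/\ln\ln n$ converging to a limit in $(1,2)$; for instance, $m=\lceil(\ln n)^{3/2}\rceil$. Put
$$\ell=\ln n,\qquad u=\sqrt{2\ell/m}.$$
The notation $\tilde O$ hides powers of $\ln m$. Then $u$ decays like a power of $m$, and $\tilde O(u^{-2})=o(\ell)$. The letters $c,C$ denote positive constants, and "whp" means with probability tending to one.

Fix $\beta\in(0,1)$ and $a>0$. Each feature independently belongs to the set $S$ of *useful* features with probability $n^{-\beta}$. Given $S$, the examples are i.i.d. The label is uniform, and given the label the features are independent. A useful feature equals the label with probability $(1+au)/2$, and any other feature does so with probability $1/2$. **Throughout, we assume**
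$$0<a<a_{\max}(\beta):=1-\sqrt{1-\beta}.\tag{2.2}$$
Equivalently, $a<1$ and $\beta>2a-a^2$. In this regime the features that look best on the training set are useless.

A *learning rule* computes $\lambda$ from the training set. Its test error $\mathrm{err}(\lambda)$ is the probability, given $S$ and the training set, that $\sum_j\lambda_j\mathbf x(j)$ has the wrong sign on a new example, with ties counted as half an error. Limits of test errors are in probability. By Hoeffding's inequality,
$$\mathrm{err}(\lambda)\le\exp\Big(-\big(au\textstyle\sum_{j\in S}\lambda_j\big)^2\big/2\|\lambda\|_2^2\Big).\tag{2.3}$$

2.2. *Scores.* The *score* of $v\in\{-1,1\}^m$ is $z(v)=\langle v\rangle/u$, and $z_j=z(M_j)$. Let $P_0$ be the uniform law on the cube. For fixed $x\ge0$ and $\delta>0$,
$$P_0(z(v)\ge x)\le n^{-x^2},\qquad P_0(x\le z(v)\le x+\delta)=n^{-x^2+o(1)}.\tag{2.4}$$
Hoeffding's inequality and (2.2) show that whp
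$$\max_j|z_j|\le1+o(1),\qquad\max_{j\ne j'}|\langle M_jM_{j'}\rangle|\le2u.\tag{2.5}$$

Fix $z_*>1$ so close to $1$ that $2az_*-a^2<\beta$ and $2(\sqrt2-z_*)^2>1/3$. From now on we condition on $\max_jz_j\le z_*$, which holds whp. A useful column has density $\prod_i(1+auv_i)$ with respect to $P_0$. This density increases with $z(v)$, and equals $n^{2az(v)-a^2+o(1)}$ for bounded scores. Hence the columns are i.i.d. with a law $P$ satisfying
$$P(v)=(1+O(n^{-c}))\,P_0(v)\,\mathbf 1\{z(v)\le z_*\}.\tag{2.6}$$
Given the training set, the features are useful independently. On (2.5), their posterior probabilities are
$$q_j=n^{-\beta+2az_j-a^2+o(1)}\le n^{-c}.\tag{2.7}$$

**3. Test error of large margin classifiers.**

PROPOSITION 3.1. *Whp, $\rho=(1+o(1))u$.*

Define
$$\Psi(z)=\tfrac12(1-z^2)-\beta+2az-a^2.$$
Note that $\Psi(1)<0$ by (2.2).

THEOREM 3.1 (A ceiling on the margin). *Let $0<\kappa<1$.*

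1. *If $\Psi<0$ on $[\kappa,1]$, then every learning rule with $\mu(\lambda)\ge\kappa\rho$ whp has $\mathrm{err}(\lambda)\to1/2$.*
2. *If $\Psi(z)>0$ for some $z\in(\kappa,1)$, then some learning rule has $\mu(\lambda)\ge\kappa\rho$ whp and $\mathrm{err}(\lambda)\to0$.*

Whenever $\Psi$ is positive somewhere in $(0,1)$, the ceiling is therefore the fraction $2a+\sqrt{1-2\beta+2a^2}<1$ of the maximum margin. In all cases, every maximum margin classifier fails. Early stopping does not rescue the algorithms that converge to one.

THEOREM 3.2 (Failure of arc-gv and the smooth margin algorithms). *Run arc-gv, coordinate ascent boosting or approximate coordinate ascent boosting, and stop at any iteration $t\ge2$ determined by the training set. Then $\mathrm{err}(\lambda_t)\to1/2$.*

**4. Test error of AdaBoost.** The following is our main result.

THEOREM 4.1 (Test error of AdaBoost). *Fix $0<\tau<1/3$, and let $\lambda$ be the output of AdaBoost after $T=\lfloor n^\tau\rfloor$ rounds.*

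1. *Whp, every training example has margin $(1/\sqrt2+o(1))\rho$.*
2. *Let $z=\min\{\sqrt2-\sqrt\tau,\ (\sqrt2+a)/2\}$. If*
$$1-\beta+\tau/2>(\sqrt2-z)^2+(z-a)^2,$$
*then whp $\mathrm{err}(\lambda)\le\exp(-n^c)$.*
3. *If $1-\beta+\tau/2<(\sqrt2-a)^2/2$, then $\mathrm{err}(\lambda)\to1/2$.*

Parts 2 and 3 match whenever $\sqrt\tau\le(\sqrt2-a)/2$. Letting $\tau$ approach $1/3$ leads to the curve
$$a_{\rm Ada}(\beta)=\begin{cases}0,&0<\beta\le1/6,\\ \sqrt2-\sqrt{7/3-2\beta},&1/6\le\beta\le1/2,\\ \sqrt2-1/\sqrt3-\sqrt{5/6-\beta},&1/2\le\beta\le0.64.\end{cases}$$

COROLLARY 4.1 (AdaBoost learns and margin maximizers do not). *For every $\beta\in(0,0.64]$ we have $a_{\rm Ada}(\beta)<a_{\max}(\beta)$. Let $a$ lie strictly between these values, and let $\tau<1/3$ be close enough to $1/3$. Then AdaBoost's test error after $\lfloor n^\tau\rfloor$ rounds tends to $0$. The test errors of arc-gv, of both smooth margin algorithms and of every maximum margin rule tend to $1/2$.*

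PROOF. For $a<a_{\max}(\beta)$, the inequality in part 2 at $\tau=1/3$ is equivalent to $a>a_{\rm Ada}(\beta)$. It remains to compare the curves.

For $1/6\le\beta\le1/2$, put $x=\sqrt{1-\beta}$. The claim reads $(\sqrt2-1+x)^2<1/3+2x^2$, which holds for $x\ge0.52$. For $\beta\ge1/2$ it reads
$$\sqrt{1-\beta}-\sqrt{5/6-\beta}<1+1/\sqrt3-\sqrt2=0.1631\ldots.$$
The left side is increasing and equals $0.1603\ldots$ at $\beta=0.64$. □

One example is $\beta=0.6$, $a=0.36$, $\tau=0.33$. Here fewer than $\sqrt n$ features are useful, so the plain majority of all features also fails. There is no conflict with the bounds of [20], which give no information in this model because $\ln n/(m\rho^2)\to1/2$.

The idea of the proof is as follows. The weights settle to an exponential distribution, but individual examples keep moving within it. The edge of feature $j$ therefore fluctuates around $uz_j$, and exceeds this value by $uy$ with probability about $n^{-y^2}$. The winning edge is about $\sqrt2u$, so feature $j$ wins at a rate of about
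$$\pi_j=n^{-(\sqrt2-z_j^+)^2},\qquad z_j^+=\max(z_j,0).\tag{4.1}$$
Since $\sum_j\pi_j^2\approx n^{-1/3}$, AdaBoost averages over nearly $n^{1/3}$ features before repetitions matter. A margin maximizer must put most of its weight on the $n^{o(1)}$ features whose scores are close to $1$.

**5. Proofs from Section 3.**

PROOF OF PROPOSITION 3.1 AND THEOREM 3.1(2). Averaging the margins over the examples gives $\rho\le u\max_jz_j\le(1+o(1))u$.

Fix $z\in(0,1)$, and let $\lambda$ be the indicator of $\{j:z_j\ge z\}$. Whp this set has $N=n^{1-z^2+o(1)}$ elements. Given the scores, the entries of any one row of $M$ are independent with means $uz_j$. By Hoeffding's inequality, whp all $m$ margins are at least $(z-o(1))u$. Letting $z\uparrow1$ proves the proposition.

If $\Psi(z)>0$, then by (2.7) whp at least $\sqrt N\,n^{\Psi(z)-o(1)}$ of these features are useful. Now apply (2.3). □

Call $\lambda$ *$(\kappa,c_0)$-concentrated* if some set of at most $n^{1-\kappa^2}$ features carries weight at least $c_0\|\lambda\|_1$.

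LEMMA 5.1 (Concentrated votes fail). *Suppose $\Psi<0$ on $[\kappa,1]$, and fix $c_0>0$. For any learning rule, $\mathrm{err}(\lambda)\to1/2$ on the event that $\mu(\lambda)>0$ and $\lambda$ is $(\kappa,c_0)$-concentrated.*

PROOF. Normalize so that $\|\lambda\|_1=1$. By (2.5),
$$0\le\langle(1-M_j)M\lambda\rangle\le4u-\lambda_j\qquad\text{for every }j.$$
Let $\lambda'$ be $\lambda$ with its $N=\lceil u^{-1/2}\rceil$ largest entries removed. The removed weight is $o(1)$, so $\|\lambda'\|_2\ge\frac12c_0n^{-(1-\kappa^2)/2}$. By (2.4)–(2.7) and Markov's inequality, there is $c>0$ such that whp
$$\sum_j\lambda_j'q_j\le n^{-\beta+2a\kappa-a^2+o(1)}+\|\lambda'\|_2\Big(\sum_{z_j>\kappa}q_j^2\Big)^{1/2}\le n^{-2c}\|\lambda'\|_2.$$
Whp none of the $N$ removed features is useful. So whp the useful features have total weight at most $\varepsilon=n^{-c}\|\lambda'\|_2$.

Replacing their votes by fair coins changes the test score by at most $2\varepsilon$. Thus $|\mathrm{err}(\lambda)-1/2|$ is at most the probability that $\sum_j\pm\lambda_j$, with fair independent signs, lies in $[-2\varepsilon,2\varepsilon]$. If all the removed entries are at least $\varepsilon$, this probability is $O(N^{-1/2})$ by the Erdős–Littlewood–Offord inequality [8]. Otherwise all entries of $\lambda'$ are below $\varepsilon$, and it is $O(n^{-c})$ by the Berry–Esseen theorem. □

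PROOF OF THEOREM 3.1(1). If $\|\lambda\|_1=1$ and $\mu(\lambda)\ge\kappa\rho$, then $\sum_j\lambda_jz_j\ge\kappa-o(1)$. Let $0<\kappa'<\kappa''<\kappa$. A fixed fraction of the weight lies on $\{j:z_j\ge\kappa''\}$, and whp this set has at most $n^{1-\kappa'^2}$ elements. So $\lambda$ is $(\kappa',c_0)$-concentrated. Take $\kappa'$ close to $\kappa$ and apply Lemma 5.1. □

PROOF OF THEOREM 3.2. Let $t_1$ be the first iteration at which $G>0$. We use the following results of [19] (Theorem 5.2, inequality (9.9) and the proof of Theorem 6.1). For all three algorithms and $t\ge t_1$, $G(\lambda_t)$ is nondecreasing and
$$\rho-G(\lambda_t)\le\rho\left(\frac{\|\lambda_{t_1}\|_1+\ln2}{\|\lambda_t\|_1+\ln2}\right)^{(1-\rho)/2}.\tag{5.1}$$
For the two smooth margin algorithms, $\rho-G(\lambda_t)\le\varepsilon$ once $t>t_1+(\|\lambda_{t_1}\|_1+\ln2)\varepsilon^{-(3-\rho)/(1-\rho)}$.

Each AdaBoost step lowers $\ln\sum_ie^{-(M\lambda)_i}$ by $-\frac12\ln(1-r_t^2)\ge\alpha_tr_t/2$, and $\alpha_t\ge r_t\ge\rho$. Hence $t_1\le2+2\rho^{-2}\ln m$ and $\|\lambda_{t_1-1}\|_1\le2\rho^{-1}\ln m$. Also $\alpha_t\le\frac12\ln m+\|\lambda_t\|_1$, because $v_t$ has a negative entry. So whp $t_1\le m$ and $\|\lambda_{t_1}\|_1\le m$. By (2.7), whp no useful feature is chosen before $t_1$, and the error until then is exactly $1/2$.

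Choose $\kappa<\kappa_1<1$ with $\Psi<0$ on $[\kappa,1]$. We claim that only $m^{O(1)}$ iterations have $\mu(\lambda_t)<\kappa_1\rho$. For the smooth margin algorithms this follows from the quoted rate. For arc-gv, each such iteration $t\ge t_1$ has $\alpha_t\ge(1-\kappa_1)\rho$, and has $\|\lambda_t\|_1\le m^2$ by (5.1).

Therefore every $\lambda_t$ is a sum of two nonnegative vectors. The first is zero or has margin at least $\kappa_1\rho$, and the second has $m^{O(1)}$ nonzero entries. One of them carries half the weight, so $\lambda_t$ is $(\kappa,c_0)$-concentrated for a fixed $c_0$. Its margin is positive for $t\ge t_1$, and Lemma 5.1 applies. □

**6. Control of AdaBoost's weights.** From here on the algorithm is AdaBoost. Put
$$x_t=\ln w_t,\qquad h=\ln^2m,\qquad W=\lceil u^{-2}\ln^3m\rceil.$$
Let $B$ be an auxiliary Brownian motion, let $E_B$ denote expectation over $B$ alone, and put $\mathcal E_s=e^{B_s-s/2}$. We fix the constants
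$$Q_*=E_B\max_{s\le12}\mathcal E_s^{-2},\qquad k_0=\frac1{2Q_*},\qquad C_0=Q_*+3,\qquad K=\Big\lceil\frac1{1/3-\tau}\Big\rceil.$$

6.1. *Comparison with independent rows.* For $\theta>0$, let $P_{\theta,w}$ be the product law on the cube with means $\tanh\theta w_i$. Define the increasing functions
$$r_w(\theta)=\langle w\tanh\theta w\rangle,\qquad I_w(\theta)=m\langle\theta w\tanh\theta w-\ln\cosh\theta w\rangle.$$
Then
$$P_0(v)=\exp\{-I_w(\theta)-\theta m(\langle wv\rangle-r_w(\theta))\}\,P_{\theta,w}(v).\tag{6.1}$$
Define $\theta_t$ by $r_{w_t}(\theta_t)=r_t$. Round $t$ is *regular* if
$$u/2\le r_t\le C_0u,\qquad k_0\le\theta_t/r_t\le2,\qquad I_{w_t}(\theta_t)\ge\ell-4\ln m.\tag{6.2}$$
Let $\underline\theta_t$ solve $I_{w_t}(\theta)=\ell-4\ln m$, and put $\underline r_t=r_{w_t}(\underline\theta_t)$. The last condition in (6.2) says that $r_t\ge\underline r_t$.

A round is a *repeat* if its feature was chosen before. Let $\zeta$ be the first round that is irregular or is the $K$th repeat among $W$ consecutive rounds. Put $\zeta=T+1$ if there is no such round up to $T$. We first control the weights up to time $\zeta$, and show in Section 7 that $\zeta=T+1$ whp.

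Let $J$ be a set of $O(1)$ features, and let $\mathcal F_t^J$ be generated by $(M_j)_{j\in J}$ and $(j_s,v_s)_{s<t}$. A round is *forced* if it is a repeat or chooses a feature in $J$. Otherwise it is *fresh*. We take $J=\emptyset$ unless stated otherwise.

A *schedule* on a set $\mathcal T$ of rounds gives each $s\in\mathcal T$ a mark, fresh or forced, and a pair $(r_s,\theta_s)$ obeying the first two conditions in (6.2). It has at most $K+|J|$ forced marks among any $W$ consecutive rounds. If $\zeta>\max\mathcal T$, the run realizes a schedule on $\mathcal T$.

LEMMA 6.1 (Comparison). *Let $\mathcal T$ be a fixed set of $O(W)$ rounds. For each schedule and each $s\in\mathcal T$, let $\varphi_s$ be a positive $\mathcal F_s^J$-measurable function on the cube with mean at most $1$ under $P_{\theta_s,w_s}$. Assume that $\ln\varphi_s(v)$ is $m^{O(1)}$-Lipschitz in the numerical entries of the schedule. Then, for $t_0\le\min\mathcal T$ and $\mathcal F^J_{t_0}$-measurable $y$,*
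$$\mathbb P\Big(\zeta>\max\mathcal T,\ \prod_{s\in\mathcal T\text{ fresh}}\varphi_s(v_s)\ge n^y\ \Big|\ \mathcal F^J_{t_0}\Big)\le n^{-y+o(1)},$$
*where the $\varphi_s$ are those of the realized schedule.*

PROOF. Given $\mathcal F_s^J$, the unseen columns are independent. Column $j$ has law $P(\cdot\mid D_j)$, where $D_j$ is the set of vectors that would have lost in every earlier round. If those rounds were regular, then (6.1) gives
$$P(D_j^c)\le2Tm^4/n\le1/2.\tag{6.3}$$
So a given $v$ is the fresh choice in round $s$ with conditional probability at most $4nP_0(v)$. If this choice makes the round regular with parameter $\theta_s$, then $4nP_0(v)\le4m^4P_{\theta_s,w_s}(v)$ by (6.1).

Round the numerical entries of schedules to an $e^{-h}$-net of their range. This changes each $P_{\theta_s,w_s}(v)$, and the whole product of the $\varphi_s$, by a factor of at most $2$. Fix a rounded schedule. By successive conditioning, the product of its functions $\varphi_s(v_s)$, restricted to the event that the run rounds to this schedule, has expectation at most $(8m^4)^{|\mathcal T|}$. There are $e^{O(hW)}$ rounded schedules, and $hW=o(\ell)$. Markov's inequality finishes the proof. □

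We use two kinds of test functions. The first is, for $\eta_s\in\mathbb R^m$,
$$\varphi_s(v)=\exp\{\eta_s\cdot(v-\tanh\theta_sw_s)-\|\eta_s\|_2^2/2\},\tag{6.4}$$
which has mean at most $1$ by Hoeffding's lemma. The second is
$$\varphi_s(v)=\prod_i\frac{V_{s+1}(w_{s,i}/(1+r_sv_i))}{V_s(w_{s,i})},\tag{6.5}$$
whose product over $s$ telescopes by (2.1).

6.2. *Very large and very small weights.*

LEMMA 6.2 (Tails of the weights). *Whp, for all $t\le\zeta$,*
$$\sum_iw_{t,i}\mathbf 1\{w_{t,i}>h\}\le C\ell,\qquad\#\{i:w_{t,i}<e^{-h}\}\le\ell,\qquad\min_iw_{t,i}\ge n^{-8}.$$

PROOF. *Step 1: large weights.* Fix $t$ and put $t^-=\max(1,t-W)$. Let $\gamma_t=k_0/4$. Going backward to $t^-$, put $\gamma_s=\gamma_{s+1}/(1+u^2)$ in fresh rounds and $\gamma_s=\gamma_{s+1}/(1-r_s)$ in forced rounds. All these numbers are at most $k_0/3$. Let $V_s(w)=1+m^{-3}e^{\gamma_sw}$, and write $w'=w/(1+r_sv)$ for one coordinate.

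In a forced round, $V_{s+1}(w')\le V_s(w)$. In a fresh round, put $\bar\gamma=\gamma_{s+1}/(1-r_s^2)$, so that $\bar\gamma r_s\le\theta_s/2$. If $v$ has mean $\tanh\theta_sw$, then
$$Ee^{\gamma_{s+1}w'}=e^{\bar\gamma w}\frac{\cosh((\theta_s-\bar\gamma r_s)w)}{\cosh\theta_sw}\le\exp\{\bar\gamma w(1-r_s\tanh(\theta_sw/2))\}.$$
For $w\ge\ln m$ this is at most $e^{\gamma_sw}$. For $w<\ln m$ we have $V_{s+1}(w')\le1+m^{-2}$. So (6.5) has mean at most $2$, and Lemma 6.1 applies to half of it.

At time $t^-$, either all weights equal $1$ or $\gamma_{t^-}\le1/m$. In both cases $\prod_iV_{t^-}(w_{t^-,i})\le2$. Hence whp $\prod_iV_t(w_{t,i})\le n^3$ for all $t\le\zeta$. Since $\ln V_t(w)\ge k_0w/8$ for $w>h$, the first claim follows.

*Step 2: near ties are rare.* An example of tiny weight could lose still more weight by repeatedly deciding ties, and we must exclude this. Call round $s$ *smooth* if $\underline\theta_s\le1$ and, under $P_{\underline\theta_s,w_s}$, the edge $\langle w_sv\rangle$ lies in any interval of length $m^{-11}$ with probability at most $m^{-9}$. This is a property of $w_s$. Choose a constant $p$ with $m^{10}u^p\to0$. We claim that whp every round $s<\zeta$ immediately preceded by $p$ fresh rounds is smooth.

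Let $\mathcal I$ be the set of rows with weight in $[1/2,8/k_0]$ at round $s-p$. Regularity of that round gives $\langle w\tanh\theta w\rangle\le\theta/k_0$, so the rows above $8/k_0$ contribute at most $1/4$ to $\langle w\rangle=1$. Hence $|\mathcal I|\ge cm$.

Fix $\xi\in[1,m^{10}]$ and a row of $\mathcal I$ with weight $w$. Denote the $p$ edges by $r_{(1)},\dots,r_{(p)}$. The possible weights of this row at round $s$ are $w\prod_l(1\pm r_{(l)})^{-1}$. For $0\le l\le p$, the number
$$\Delta_l=\xi w\prod_{l'\le l}\frac{2r_{(l')}}{1-r_{(l')}^2}\prod_{l'>l}\frac1{1+r_{(l')}}$$
is $\xi$ times a signed sum of $2^l$ of these possible weights. We have $\Delta_0\ge1/3$, $\Delta_p<1$ and $\Delta_l/\Delta_{l-1}\ge u$. So some $\Delta_l$ lies in $[u,1]$. Consequently some possible weight $w'$ has $|\sin\xi w'|\ge2^{-p-1}u$.

Put $V_s(w)=\exp(-u^{-2}\sin^2\xi w)$, and define $V_{s-1},\dots,V_{s-p}$ by taking one-step expectations under the tilted laws. Each sign pattern has probability at least $3^{-p}$, so $V_{s-p}\le1-c$ on $\mathcal I$. Apply Lemma 6.1 to (6.5), with the product restricted to $\mathcal I$. Take a union bound over $s$ and over a grid of $\xi$ with spacing $u^2$. Since $\ell=o(m)$, whp
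$$\sum_{i\in\mathcal I}\sin^2\xi w_{s,i}\ge cu^2m\qquad\text{for all }\xi\in[1,m^{10}].$$

Under $P_{\theta,w}$, the characteristic function $\phi$ of $\sum_iw_iv_i$ satisfies
$$|\phi(\xi)|^2=\prod_i\big(1-\operatorname{sech}^2(\theta w_i)\sin^2\xi w_i\big).$$
As $\underline\theta_s\le\theta_s=O(u)$, we get $|\phi(\xi)|\le n^{-c}$ for $1\le|\xi|\le m^{10}$. Esseen's inequality [15] bounds the probability of any interval of length $1/L$ by $CL^{-1}\int_{-L}^L|\phi|$. Taking $L=m^{10}$ proves the claim.

*Step 3: small weights.* Let $\mathcal L_s=\{i:w_{s,i}\le m^{-12}\}$, and fix a set $\mathcal A_s$ of rows. Let $\hat r_s$ be $r_s$ clipped to $[u/2,C_0u]$. Define
$$U_s=\prod_{i\in\mathcal A_s}e^{u^2/32}(1+\hat r_sv_{s,i})^{1/2}$$
if all earlier rounds are regular, $\mathcal A_s\subset\mathcal L_s$, and round $s$ is smooth and fresh with $r_s\ge\underline r_s$. Otherwise put $U_s=1$. We claim that
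$$E[U_s\mid\mathcal F_s^\emptyset]\le1+m^{-4}.\tag{6.6}$$

Assume that the conditions depending on the past hold. Fix an unseen feature $j$ and condition on all other columns. Let $\Xi$ be the maximum of $\underline r_s$ and their edges, and let $r'$ be the edge of $M_j$ with the rows of $\mathcal L_s$ omitted. Write $\mathcal C_j$ for the event that $j$ is chosen and $r_s\ge\underline r_s$. On $\mathcal C_j$ we have $r'\ge\Xi-m^{-12}$, and replacing $r_s$ by $r'$ in the product changes it by a factor of at most $1+m^{-10}$.

Fix the entries of $M_j$ outside $\mathcal L_s$. The modified product is increasing in the remaining entries. Its mean under the uniform law is at most $1$, because $\frac12(\sqrt{1+r}+\sqrt{1-r})\le1-r^2/8$. By (2.6), the law of $M_j$ is within a factor $1+O(n^{-c})$ of the uniform law on the decreasing set $D_j\cap\{z(v)\le z_*\}$. By Harris's inequality, conditioning a product law on a decreasing set cannot raise the mean of an increasing function. Therefore
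$$E[U_s;\mathcal C_j]\le(1+m^{-9})\,\mathbb P(r'\ge\Xi-m^{-12}).$$
The last probability is at most $\mathbb P(\mathcal C_j)+\mathbb P(\langle w_sM_j\rangle\in[\Xi-m^{-11},\Xi])$. By (6.1), (6.3) and smoothness, the second term is $O(m^{-5}/n)$. Summing over $j$ gives (6.6).

Now suppose that a set $\mathcal A$ of $\lceil\ell\rceil$ rows has weights below $e^{-h}$ at some $t\le\zeta$. Let $t_i<t$ be the last earlier round at which row $i$ was outside $\mathcal L$, and put $\mathcal A_s=\{i\in\mathcal A:t_i<s\}$. By (2.1),
$$\prod_{t_i<s<t}(1+r_sv_{s,i})^{1/2}\ge e^{h/3}.$$
By Step 2, only $O(1)$ of any $W$ consecutive rounds fail to be smooth and fresh, and each contributes a factor $e^{O(u)}$ per row. Hence
$$\prod_{\min_it_i<s<t}\frac{U_s}{1+m^{-4}}\ge\prod_{i\in\mathcal A}\exp\{h/4+u^2(t-t_i)/64\}.$$
Apply (6.6) and Markov's inequality, and sum over $t$, $\mathcal A$ and $(t_i)$. The total probability is at most $n(Cmu^{-2}e^{-h/4})^\ell\to0$. The same argument with one row, and with $8\ell$ in place of $h$, gives the last claim. □

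6.3. *A diffusion that follows the weights.* For $t\le\zeta$ put $\sigma_t=\sum_{s<t}r_s^2$, and let $k(\sigma)=\theta_s/r_s\in[k_0,2]$ on $[\sigma_s,\sigma_{s+1})$. Regarding $k$ as given, define
$$dY=k\,d\sigma+Y\,dB,\qquad Y(0)=1,\qquad\omega=1/Y,\qquad X=\ln\omega.$$
We write $\omega_t$ and $X_t$ for the values at time $\sigma_t$. Their variances and covariances are taken over $B$. The generator of $X$ is $\mathcal Gg=\frac12(g''+g')-ke^xg'$.

The equation for $Y$ is linear. For $\sigma\le\sigma'$ it gives
$$\omega(\sigma')=\frac{F\omega(\sigma)}{1+A\omega(\sigma)},\tag{6.7}$$
where $F_s=e^{B_\sigma-B_s+(s-\sigma)/2}$, $F=F_{\sigma'}$ and $A=\int_\sigma^{\sigma'}k(s)F_s\,ds$. By time reversal,
$$Y(\sigma)\overset d=\mathcal E_\sigma+\int_0^\sigma k(\sigma-s)\mathcal E_s\,ds.\tag{6.8}$$
The right side lies between $k_0\min_{s\le1}\mathcal E_s$ and $\mathcal E_\sigma+2\int_0^\infty\mathcal E_s\,ds$. So $E_BY^{1/2}$ and each positive moment of $\omega$ are bounded, uniformly in $\sigma$.

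Define
$$\|g\|_p=\sup|g|+\max_{1\le i\le p}\sup_x(1+e^x)|g^{(i)}(x)|,$$
and let $\Pi_{\sigma,\sigma'}$ be the transition operator of $X$. We record three consequences of (6.7).

(D1) *Smoothness: $\|\Pi_{\sigma,\sigma'}g\|_p\le C_p\|g\|_p$.* Each derivative of $X(\sigma')$ with respect to $x=X(\sigma)$ is $O(1/(1+Ae^x))$. So each derivative of $g(X(\sigma'))$ of order at most $p$ is $O(\|g\|_p/(1+(A+F)e^x))$. Finally, $A+F\ge k_0\min_{\sigma\le s\le\sigma+1}F_s$, so $E_B(A+F)^{-1}\le C$.

(D2) *Forgetting.* Put $\Delta=\sigma'-\sigma$. We have $A\ge e^{\Delta/4}$ except with probability $Ce^{-c\Delta}$, and $|X(\sigma')-\ln(F/A)|\le e^{-x}/A$. Since $F/A$ is independent of $X(\sigma)$, it follows that $\mathrm{Cov}(\omega(\sigma),\omega(\sigma'))\to0$ uniformly as $\Delta\to\infty$. If $\Delta\ge\frac14\ln^3m$, which holds across any $W$ rounds, then $\Pi_{\sigma,\sigma'}g$ varies by at most $m^{-10}\|g\|_1$ on $[-h,\infty)$.

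(D3) *Response.* For $s\le t$, use (6.7) on $[\sigma_s,\sigma_t]$ to define
$$R(s,t)=E_B\frac{\partial\omega_t}{\partial X_s}=E_B\frac{F\omega_s}{(1+A\omega_s)^2}.$$
Then $0\le R(s,t)\le C$. By tightness of $X_s$, we have $R(s,t)\ge c(S_0)>0$ whenever $\sigma_t-\sigma_s\le S_0$. Also $\mathrm{Cov}(\omega_s,\omega_t)\ge0$, because (6.7) is increasing in $\omega(\sigma)$.

LEMMA 6.3 (Expansion over a window). *Suppose the bounds of Lemma 6.2 hold. Let $t\le\zeta$, $e\in[-1,1]^m$ and $\|g\|_4\le1$. For $t^-\le s\le t$ put $g_s=\Pi_{\sigma_s,\sigma_t}g$, and for $s<t$ put*
$$\chi_s=\tfrac12\big[g_{s+1}(x_s-\ln(1+r_s))-g_{s+1}(x_s-\ln(1-r_s))\big].$$
*Then $\chi_s=-r_sg_s'(x_s)+O(u^3)$. With sums over $t^-\le s<t$,*
$$\langle e\,g(x_t)\rangle=\langle e\rangle E_Bg(X_t)+\sum_{\rm fresh}\langle e\chi_s(v_s-\tanh\theta_sw_s)\rangle-\sum_{\rm forced}r_s\langle ev_sg_s'(x_s)\rangle+\tilde O(u^2).$$

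PROOF. Consider one row in round $s$, and drop the index $s$ from $x,w,v,r,\theta$. By Taylor's formula and (D1),
$$g_{s+1}(x-\ln(1+rv))=g_{s+1}+\tfrac12r^2(g_{s+1}'+g_{s+1}'')+\chi_sv+O(u^4),$$
and $\chi_s=-rg_{s+1}'+O(u^3/(1+w))$, with all functions on the right evaluated at $x$. Since $|\mathcal G^2g_{s+1}|\le C(1+w)$,
$$g_s=g_{s+1}+\tfrac12r^2(g_{s+1}'+g_{s+1}'')-r\theta wg_{s+1}'+O(u^4(1+w)).$$
Similarly, $g_s'=g_{s+1}'+O(u^2)$. Subtracting the two expansions gives
$$g_{s+1}(x_{s+1})-g_s(x_s)=\chi_s(v-\tanh\theta w)+O\big(u^4(1+w)+u^2\min(1,\theta^2w^2)\big).$$
By Lemma 6.2 the error averages to $\tilde O(u^4)$ over the rows, so it sums to $\tilde O(u^2)$ over the window. In the $O(1)$ forced rounds we write the increment instead as $-rvg_s'+O(u^2)$.

It remains to replace $\langle e\,g_{t^-}(x_{t^-})\rangle$ by $\langle e\rangle E_Bg_{t^-}(X_{t^-})=\langle e\rangle E_Bg(X_t)$. This is exact if $t^-=1$. Otherwise it costs $O(\ell/m+e^{-h/2})=O(u^2)$, by (D2), Lemma 6.2 and the bound on $E_BY^{1/2}$. □

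Fix a smooth truncation $f$ of the exponential, such that $f(x)=e^x$ for $e^x\le h$, $0\le f'\le e^x$, $f$ is constant for $e^x\ge2h$, and $\|f\|_5=O(h^2)$. By Lemma 6.2,
$$\langle|w_t-f(x_t)|\rangle=O(u^2).\tag{6.9}$$

LEMMA 6.4 (Law of large numbers). *Whp, for all $t\le\zeta$ and all $g$ with $\|g\|_4\le1$,*
$$\langle e\,g(x_t)\rangle=\langle e\rangle E_Bg(X_t)+\tilde O(u)$$
*whenever $e$ is the all-ones vector, a product $M_jM_{j'}$, or $f(x_s)/2h$ with $s\le t-W$.*

PROOF. Fix $t$, $g$ and $e$, and take $J=\{j,j'\}$ in the second case. Apply Lemma 6.1 to (6.4) with $\eta_s=\pm ue\chi_s$ and $y=5$. The Lipschitz condition holds because, by (D1) and $|\mathcal Gg|\le C\|g\|_2$, changing the length or the coefficient $k$ of one step by $\varepsilon$ changes each $g_s$ by $O(\varepsilon)$. Since $\sum_s\|\eta_s\|_2^2=\tilde O(\ell)$, the sum over fresh rounds in Lemma 6.3 is $\tilde O(\ell/um)=\tilde O(u)$, except with probability $n^{-5+o(1)}$. The forced rounds contribute $O(u)$.

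Take a union bound over $t$, $e$ and a uniform $u$-net of the functions $g$ on $[-h,\ln m]$. The net has size $e^{O(h/u)}=n^{o(1)}$. Values outside this interval contribute $O(u^2)$ to either side. □

Let $\Omega$ be the event on which (2.5) and the conclusions of Lemmas 6.2 and 6.4 hold, and every closed half-space of $P$-measure at least $m^2/n$ contains a column. By the $\varepsilon$-net theorem [1], the last requirement fails with probability at most $2(2n)^{m+1}2^{-m^2/2}$. So $\mathbb P(\Omega)\to1$. The $o(1)$ terms below are uniform on $\Omega$. Put $Q_t=E_B\omega_t^2$.

LEMMA 6.5 (Size of the edge). *On $\Omega$ we have $E_B\omega(\sigma)=1+o(1)$ for $\sigma\le\sigma_\zeta$. For $t\le\zeta$,*
$$1-o(1)\le Q_t\le Q_*,\qquad r_t\ge\underline r_t=(1+o(1))u\sqrt{Q_t}.$$
*Round $t$ is regular unless $r_t>C_0u$.*

PROOF. Lemma 6.4, applied to $f$ and $f^2$, and (6.9) give $E_B\omega_t=1+o(1)$ and $\langle f(x_t)^2\rangle=Q_t+o(1)$. The first estimate extends to the times between the $\sigma_t$, since $E_B\omega$ has bounded derivative.

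By Itô's formula,
$$(E_BY^{1/2})'=\tfrac12kE_B\omega^{1/2}-\tfrac18E_BY^{1/2},\qquad(E_B\ln Y)'=kE_B\omega-\tfrac12.\tag{6.10}$$
The first equation gives $E_BY^{1/2}\le9$. By Jensen's inequality, $-o(1)\le E_B\ln Y\le2\ln9<4.4$. The second equation then shows that $k$ has integral at least $1$ over every interval of length $12$. So the right side of (6.8) is at least $\min_{s\le12}\mathcal E_s$, and $Q_t\le Q_*$.

There are $O(\ell/h)$ rows with weight above $h$, and each contributes at most $\ln2$ to $I_w$. Thus, for $\theta\asymp u$,
$$r_{w_t}(\theta)=(1+o(1))\theta Q_t,\qquad I_{w_t}(\theta)=(1+o(1))m\theta^2Q_t/2.\tag{6.11}$$
This gives the value of $\underline r_t$.

Under $P_{\underline\theta_t,w_t}$, the sum $\sum_iw_{t,i}v_i$ has variance of order $m$. The third absolute central moments of its terms total at most $2\sum_iw_{t,i}^3\operatorname{sech}^2(\underline\theta_tw_{t,i})=O(hm)$. Both estimates use Lemma 6.2. By the Berry–Esseen theorem, the sum exceeds its mean by an amount in $[0,Ch]$ with probability at least $c/\sqrt m$. Now (6.1) and (2.6) give $P(\langle w_tv\rangle\ge\underline r_t)\ge m^2/n$. Hence $r_t\ge\underline r_t$ on $\Omega$.

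If also $r_t\le C_0u$, then $\theta_t/r_t=1/Q_t+o(1)$ by (6.11), and the round is regular. □

6.4. *Equilibrium.*

LEMMA 6.6 (Equilibrium). *On $\Omega$, we have $Q_t\to2$ along any sequence of rounds $t\le\zeta$ with $n\to\infty$ and $\sigma_t\to\infty$. Moreover,*
$$\mathrm{Cov}(\omega_s,\omega_t)\le R(s,t)+o(1)\qquad\text{for }W<s\le t\le\zeta.$$

PROOF. For measurable $k:(-\infty,0]\to[k_0,2]$, put $Y_k(\sigma)=\int_0^\infty k(\sigma-s)\mathcal E_s\,ds$. Let $\mathcal K$ be the set of those $k$ for which $E_B[1/Y_k(\sigma)]=1$ for all $\sigma\le0$. This set is weak-\* compact and is invariant under shifts into the past. By Dufresne's identity [7], $1/Y_{1/2}$ is a standard exponential variable, so the constant $1/2$ belongs to $\mathcal K$. We show that it is the only element.

Let $k\in\mathcal K$, and put $\Phi_k(\sigma)=E_B\ln Y_k(\sigma)$. As in (6.10), $\Phi_k'=k-1/2$. We have
$$0=E_B\Big[\frac1{Y_{1/2}}-\frac1{Y_k(0)}\Big]=\int_0^\infty\big(k(-s)-\tfrac12\big)\Gamma(s)\,ds,\qquad\Gamma(s)=E_B\frac{\mathcal E_s}{Y_k(0)Y_{1/2}}.$$
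By the Cameron–Martin formula, $\Gamma(s)$ equals $E_B[1/(Y_k(0)Y_{1/2})]$ computed with $B_\cdot$ replaced by $B_\cdot+\min(\cdot,s)$. So $\Gamma$ is continuous and decreases strictly to $0$. Also $\int\Gamma=2$. Fubini's theorem now gives
$$\int_0^\infty\big(\Phi_k(0)-\Phi_k(-s)\big)\,(-d\Gamma(s))=0.$$

Suppose $k$ maximizes $\Phi_k(0)$ over $\mathcal K$. Shift invariance makes the integrand nonnegative, so $\Phi_k$ is constant and $k=1/2$. The same holds for a minimizer. Hence $\Phi_k(\sigma)$ takes a single value for all $k\in\mathcal K$ and all $\sigma$. It follows that $\mathcal K=\{1/2\}$.

If $\sigma_t\to\infty$, then by (6.8) and Lemma 6.5 every weak-\* limit of $k(\sigma_t+\cdot)$ lies in $\mathcal K$. So $\omega_t$ converges in law to a standard exponential variable, and $Q_t\to2$.

For the second claim, pass to a subsequence along which $\sigma_t-\sigma_s$ converges. If the limit is infinite, use (D2). Otherwise, by (6.7), both sides converge to their values for $k=1/2$ and exponential $\omega_s$. In that case put $\psi(w)=E_B[\omega_t\mid\omega_s=w]$. Integration by parts gives
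$$\mathrm{Cov}(\omega_s,\omega_t)=\int_0^\infty(w-1)e^{-w}\psi(w)\,dw=\int_0^\infty we^{-w}\psi'(w)\,dw=R(s,t).\qquad\square$$

**7. Proofs from Section 4.** We first bound the fluctuations of the edges of a few given features. Fix $p=O(1)$ rounds $t_1<\dots<t_p\le T$ and features $\iota_1,\dots,\iota_p$, not necessarily distinct. Let $J=\{\iota_1,\dots,\iota_p\}$. Define
$$Z_l=\frac{\langle w_{t_l}M_{\iota_l}\rangle}u-z_{\iota_l}+\sum_{t_l^-\le s<t_l:\ j_s=\iota_l}\frac{r_s}uR(s,t_l),$$
and, for $\gamma\in[0,2]^p$,
$$H(\gamma)=2\sum_l\gamma_lZ_l-\sum_{j\in J}\mathrm{Var}\Big(\sum_{l:\ \iota_l=j}\gamma_l\omega_{t_l}\Big).$$

LEMMA 7.1 (Fluctuations of the edges). *For $t_0\le t_1^-$ and $\mathcal F^J_{t_0}$-measurable $y$,*
$$\mathbb P\big(\Omega,\ \zeta\ge t_p,\ \sup\nolimits_\gamma H(\gamma)\ge y\ \big|\ \mathcal F^J_{t_0}\big)\le n^{-y+o(1)}.$$

PROOF. Apply Lemma 6.3 at time $t_l$ with $g=f$ and $e=M_{\iota_l}$. Denote the resulting functions by $g_s^l$ and $\chi_s^l$, and set them to zero outside the window of $t_l$.

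By Lemma 6.4 and (2.5), a forced round with $j_s\ne\iota_l$ contributes $\tilde O(u^2)$. A round with $j_s=\iota_l$ contributes $-r_s(R(s,t_l)+o(1))$. With (6.9), this gives
$$\sum_{\rm fresh}\langle M_{\iota_l}\chi_s^l(v_s-\tanh\theta_sw_s)\rangle=u(Z_l+o(1)).$$

Use (6.4) with $\eta_s=u\sum_l\gamma_lM_{\iota_l}\chi_s^l$. The linear terms sum to $2\ell(\sum_l\gamma_lZ_l+o(1))$. For the quadratic terms, apply Lemma 6.4 to the products $(g_s^l)'(g_s^{l'})'$, which have norm $\|\cdot\|_4=\tilde O(1)$. Cross terms between different features are negligible by (2.5), so
$$\frac1{2\ell}\sum_s\|\eta_s\|_2^2\le\sum_{j\in J}\sum_sr_s^2\,E_B\Big(\sum_{l:\ \iota_l=j}\gamma_l(g_s^l)'(X_s)\Big)^2+o(1).$$
By (D1), the sum over $s$ differs from the corresponding time integral by $\tilde O(u)$. By the Itô isometry, that integral is the variance of
$$\sum_{l:\ \iota_l=j}\gamma_l\big[f(X_{t_l})-g^l_{t_l^-}(X_{t_l^-})\big].$$
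The subtracted terms have variance $o(1)$ by (D2), and $f(X)-\omega\to0$ in $L^2$. Thus $\prod\varphi_s(v_s)\ge n^{H(\gamma)-o(1)}$. Apply Lemma 6.1 for each $\gamma$ in a grid of spacing $1/m$. □

A feature that has just won is likely to have favorable weights, but AdaBoost's step resets its edge to zero. Lemma 6.6 shows that the second effect is at least as strong as the first. This yields the key estimate, with $\pi_j$ as in (4.1).

LEMMA 7.2 (Selections do not cluster). *If $1\le t_0\le t_1-W$, then*
$$\mathbb P\big(\Omega,\ \zeta\ge t_p,\ j_{t_l}=\iota_l\text{ for all }l\ \big|\ \mathcal F^J_{t_0}\big)\le n^{o(1)}\prod_l\pi_{\iota_l}.$$

PROOF. Take $\gamma_l=\sqrt2-z_{\iota_l}^+\in(0,\sqrt2]$, and write $C_{l'l}=\mathrm{Cov}(\omega_{t_{l'}},\omega_{t_l})\ge0$. By Lemmas 6.5 and 6.6, $r_{t_l}\ge(\sqrt2-o(1))u$ and $C_{ll}=1+o(1)$. On the event in question,
$$Z_l\ge\gamma_l+\sqrt2\sum_{l'<l:\ \iota_{l'}=\iota_l}C_{l'l}-o(1).$$
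Here we used Lemma 6.6 for those $t_{l'}$ inside the window of $t_l$, and (D2) for the others. Consequently
$$H(\gamma)\ge\sum_l\gamma_l^2+2\sum_{l'<l:\ \iota_{l'}=\iota_l}\gamma_l(\sqrt2-\gamma_l)C_{l'l}-o(1)\ge\sum_l\gamma_l^2-o(1).$$
Apply Lemma 7.1. □

Put $\Lambda=\sum_j\pi_j^2$. The minimum of $z^2+2(\sqrt2-z)^2$ is $4/3$, so (2.4) gives $E\Lambda\le n^{-1/3+o(1)}$. The summands are independent, and each is at most $n^{-1/3}$ by the choice of $z_*$. Hence
$$E\Lambda^p\le n^{-p/3+o(1)}\qquad\text{for each fixed }p>0.\tag{7.1}$$

LEMMA 7.3. *Whp, $\zeta=T+1$.*

PROOF. *Irregular rounds.* If $\langle w_tM_j\rangle>C_0u$, then with $p=1$ we have $H(1)\ge2(C_0-z_*)-Q_*\ge3$. By Lemmas 7.1 and 6.5 and a union bound, whp every round $t\le\min(\zeta,T)$ is regular.

*Early repeats.* Suppose that $j_s=j_t=j$ with $s<t\le\zeta$. We use Lemma 6.5 and the inequality $z_j^2-2z_j(\gamma_1+\gamma_2)\ge-(\gamma_1+\gamma_2)^2$. They give
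$$z_j^2+H(\gamma)\ge2\gamma_1\sqrt{Q_s}+2\gamma_2\big(\sqrt{Q_t}+R(s,t)\mathbf 1\{t-s\le W\}\big)-E_B(\gamma_1\omega_s+\gamma_2\omega_t)^2-o(1).$$
By (D2) and Lemma 6.6, there is a constant $S_0$ such that, for large $n$, $\sigma_t-\sigma_s>S_0$ implies $E_B\omega_s\omega_t\le1.01$ and $Q_t\ge1.9$. In that case, $\gamma=\frac12(Q_s^{-1/2},Q_t^{-1/2})$ makes the right side at least $1.1$. If $\sigma_t-\sigma_s\le S_0$, then $\gamma=(0,Q_t^{-1/2})$ makes it at least $1+c$, by (D3).

So, given $M_j$, this event has probability at most $n^{z_j^2-1-c+o(1)}$ on $\Omega$. By (2.4), $E[n^{z_j^2};|z_j|\le z_*]\le n^{o(1)}$. Summing over $j$ and over $s<t\le(K+3)W$ shows that whp $\zeta>(K+3)W$.

*Later repeats.* Suppose that $\zeta\le T$ is the $K$th repeat in $(\zeta-W,\zeta]$. These repeats involve at most $K$ features. Among the $K+1$ preceding blocks of $W$ rounds, some block contains the first selection of none of them. Let $t_0$ be the first round of such a block, and call a feature *old* if it was chosen before $t_0$.

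Apply Lemma 7.2 to the $K$ repeats, together with the first selections of those of their features that are not old. There are $Tn^{o(1)}$ possibilities for $t_0$, the rounds, and the pattern of coincidences among the features. Fix one and sum over the identities of the features. An old feature repeated $p$ times contributes at most
$$\sum_{j\text{ old}}\pi_j^p\le(T\Lambda)^{p/2}.$$
Any other feature repeated $p$ times contributes at most $\sum_j\pi_j^{p+1}\le\Lambda^{(p+1)/2}$. By (7.1), the total probability is at most
$$Tn^{o(1)}E\big[(T\Lambda)^{K/2}(1+\Lambda)^K\big]\le n^{\tau-K(1/3-\tau)/2+o(1)}\to0.\qquad\square$$

PROOF OF THEOREM 4.1. We work on $\Omega'=\Omega\cap\{\zeta=T+1\}$.

*Part 1.* Fix a small $\delta>0$ and a round $t>W$. Lemma 7.1, with $p=1$ and $\gamma=\sqrt2+\delta-z_j^+$, gives
$$\mathbb P(\Omega',\ r_t>(\sqrt2+\delta)u)\le n^{1+o(1)}E\,n^{-(\sqrt2+\delta-z_1^+)^2}\le n^{1-(\sqrt2+\delta)^2/2+o(1)}\to0.$$
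So whp all but $o(T)$ rounds have $r_t=(\sqrt2+o(1))u$, and all rounds have $r_t\asymp u$. By (2.1),
$$(M\lambda)_i=-\tfrac12\sum_{t\le T}\ln(1-r_t^2)-\ln w_{T+1,i}.$$
This is the relation between edges and margins that underlies the bounded edges theorem of [19]. The last term is $O(\ell)$ by Lemma 6.2. Thus $(M\lambda)_i=(1+o(1))Tu^2$ for every $i$, while $\|\lambda\|_1=(\sqrt2+o(1))Tu$. Part 1 follows from Proposition 3.1.

*The norm of $\lambda$.* Let $N_j$ count the selections of $j$ in rounds $W<t\le T$. By Lemma 7.2 and (7.1),
$$E\Big[\sum_jN_j(N_j-1);\Omega'\Big]\le T^2n^{-1/3+o(1)}=o(T).$$
Since $W=o(\sqrt T)$ and every $\alpha_t\asymp u$, whp
$$\|\lambda\|_2\asymp u\sqrt T,\qquad\max_j\lambda_j=o(\|\lambda\|_2).\tag{7.2}$$

*Part 3.* By Lemma 7.2, (2.4) and (2.7),
$$E\Big[\sum_{j\in S}N_j;\Omega'\Big]\le Tn^{1+o(1)}E[\pi_1q_1]\le n^{\tau+1-\beta-(\sqrt2-a)^2/2+o(1)}.$$
We used that the minimum of $(z-a)^2+(\sqrt2-z)^2$ is $(\sqrt2-a)^2/2$. Under the hypothesis of part 3, the right side is $o(\sqrt T)$. So the mean of the signed test score is $o(\|\lambda\|_2)$ whp. By (7.2) and the Berry–Esseen theorem, $\mathrm{err}(\lambda)\to1/2$.

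*Part 2.* Decrease $z$ slightly, so that $y=\sqrt2-z$ satisfies $\tau<y^2<1$ and
$$\nu:=1-\beta+\tau/2-y^2-(z-a)^2>0.$$
Then $(z-a)^2<1-\beta$, so $0<z<1$ by (2.2). For small $\delta>0$, put
$$\mathcal B=\{v:z\le z(v)\le z+\delta\},\qquad\mathcal H_t=\{v\in\mathcal B:\langle w_tv\rangle>r_t\},\qquad\mathcal U=\bigcup_{t\le T}\mathcal H_t.$$
We show that $\mathcal U$ is large, and deduce that AdaBoost chose many distinct columns from $\mathcal B$.

By the proof of part 1, whp there is a set $\mathcal T$ of at least $T/3W$ rounds in $(W,T]$, spaced at least $W$ apart, with $r_t\le(\sqrt2+\delta)u$. Put $f_t=f(x_t)-1$. For distinct $s,t\in\mathcal T$, Lemmas 6.4 and 6.6 give
$$\langle f_t\rangle=o(1),\qquad\langle f_t^2\rangle=1+o(1),\qquad\langle f_sf_t\rangle=o(1).$$
By (6.9), $\langle w_tv\rangle=uz(v)+\langle f_tv\rangle+O(u^2)$ for every $v$.

Consider the product law with mean vector $u[z+\delta/2+(y+\delta)f_t]$. Under this law, with probability tending to one, $v$ lies in $\mathcal H_t$ and the log-likelihood ratio to $P_0$ is $\ell[(z+\delta/2)^2+(y+\delta)^2+o(1)]$. This gives the first bound below. The second follows from Hoeffding's inequality for $\langle(z+yf_s+yf_t)v\rangle$, together with $r_s,r_t\ge(\sqrt2-o(1))u$:
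$$P(\mathcal H_t)\ge n^{-z^2-y^2-C\delta},\qquad P(\mathcal H_s\cap\mathcal H_t)\le n^{-z^2-2y^2+C\delta}.$$
Since $y^2>\tau$, Bonferroni's inequality yields, for small $\delta$,
$$P(\mathcal U)\ge n^{\tau-z^2-y^2-C\delta-o(1)}.\tag{7.3}$$

Let $N$ be the number of distinct chosen features whose columns lie in $\mathcal B$. Compare $P$ with the law
$$P'=\frac{1-\frac12\mathbf 1_{\mathcal B}}{1-\frac12P(\mathcal B)}\,P.$$
Consider the likelihood ratio of the record $(j_t,v_t)_{t\le T}$ for i.i.d. columns drawn from $P'$ rather than $P$. It has mean $1$, so whp it is at most $n$. With the sets $D_j$ of Lemma 6.1 at time $T+1$, it is at least
$$2^{-N}\prod_{j\text{ never chosen}}\frac{1-\frac12P(\mathcal B\mid D_j)}{1-\frac12P(\mathcal B)}.$$
Now $\mathcal U\subset\mathcal B\setminus D_j$. Also $P(\mathcal B)P(D_j^c)=o(P(\mathcal U))$, by (6.3), (7.3) and $y<1$. Hence $P(\mathcal B\mid D_j)\le P(\mathcal B)-P(\mathcal U)/2$, and each factor is at least $1+P(\mathcal U)/4$. Therefore whp
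$$N\ge cnP(\mathcal U)-C\ell.$$
For small $\delta$ the first term is at least a positive power of $n$, because $\nu>0$ and $\beta>2az-a^2$.

Given the training set, these $N$ features are useful independently, each with probability at least $n^{-\beta+2az-a^2-o(1)}$. By (7.3), whp at least $n^{\tau/2+\nu-C\delta-o(1)}$ of them are useful. Each has coefficient at least $u/2$. For small $\delta$, (2.3) and (7.2) give $\mathrm{err}(\lambda)\le\exp(-n^c)$. □

**8. Conclusions.** AdaBoost's failure to maximize the margin has usually been treated as a defect, to be repaired by shorter steps. In the region of Corollary 4.1, the repair made by arc-gv and the smooth margin algorithms raises the limiting test error from $0$ to $1/2$. AdaBoost's full step keeps the weights moving, and the moving weights average over many features that no margin maximizer would use. The class of weak classifiers is the same throughout, and the better classifier has the smaller margin on every example. So no criterion that improves as training margins increase can rank these classifiers correctly.

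8.1. *Open problems.* Our analysis of AdaBoost stops short of $n^{1/3}$ rounds, and we do not know its test error when $n$ is fixed and the number of rounds tends to infinity. Within our horizon, the boundary $a_{\rm Ada}$ is exact for $\beta\le1/2$. For larger $\beta$ a small gap remains: at $\beta=0.6$, AdaBoost fails for $a<0.349$ and, within (2.2), learns for $a>0.354$.

We assumed that $m$ lies between $\ln n$ and $\ln^2n$, and we did not include negated features among the weak classifiers. It would be useful to remove both restrictions. Finally, [19] asks whether capping the edge limits generalization. Theorem 3.1 raises the possibility that in this model a well-chosen cap improves it.
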